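# Representation Costs of Linear Residual Networks: Characterization and Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight decay on a linear network regularizes the predictor $\beta$ through its representation cost. We study which regularizers arise in this way from single-output linear residual networks without shared weights. We use the sum-of-components model of Dai, Karzand and Srebro, and assume that layers which read the input read nothing else. Every such cost is a continuous, coercive, concave function of $(\beta_1^2,\dots,\beta_n^2)$ that vanishes at the origin and is semialgebraic over $\mathbb Q$. Our main result is a converse. For every function with these properties and every compact range of positive levels, some network has exactly the same sublevel sets in that range. The function need not be convex or homogeneous. If it is homogeneous or separable, one network matches all levels. In general the restriction on the levels cannot be removed, for any polynomial parameterization. We give no bound on the size of the networks.

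## 1 Introduction

A parameterization $F:\mathbb R^p\to\mathbb R^n$ of linear predictors turns $l_2$ regularization of the weights into the *representation cost*

$$R_F(\beta)=\min\{\|w\|_2^2:F(w)=\beta\}.$$

Minimum-norm interpolation and norm-constrained training depend only on the sublevel sets of $R_F$. This motivates the following notion of Dai, Karzand and Srebro [4].

**Definition 1.1.** $F$ *induces* $h:\mathbb R^n\to\mathbb R$ if $R_F=\psi\circ h$ for a strictly increasing function $\psi$ on the range of $h$.

The design problem of [4] asks which regularizers an architecture can induce. For homogeneous feedforward networks without shared weights, [4] finds the answer very restrictive: $l_p$ needs $2/p\in\mathbb N$, and the elastic net is impossible. These obstructions are shown there to persist for residual networks whose components have pairwise distinct depths.

We allow components of equal depth, as ordinary residual networks have. Under one structural assumption (the stem condition of Section 2), the resulting class of regularizers has an intrinsic description. It consists of the semialgebraic penalties that are concave in $(\beta_1^2,\dots,\beta_n^2)$. Concavity in the squares is the classical condition behind iteratively reweighted least squares. We call these penalties *admissible*.

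In the first part (Section 3), we show that every representation cost is admissible. In the second part (Section 4), we build a network for every admissible penalty. The network matches the penalty on any prescribed compact range of positive levels. It matches all levels if the penalty is homogeneous or separable near zero and near infinity. We also give an admissible penalty that no polynomial parameterization matches at all levels. Table 1 lists some consequences.

| Regularizer ($n\ge2$) | Homogeneous feedforward networks [4] | Residual networks |
| --- | --- | --- |
| $l_p$ | iff $2/p\in\mathbb N$ | iff $p\le2$ is rational |
| $l_{p,q}$, disjoint groups | only if $2/p,2/q\in\mathbb N$ | if $p,q\le2$ are rational |
| $l_{p,q}$, overlapping groups, $p\ne q$ | never | if $p,q\le2$ are rational |
| $\Vert\beta\Vert_1+\alpha\Vert\beta\Vert_2$, $\alpha>0$ | never | if $\alpha$ is algebraic |
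| Semialgebraic $\sum_i f(\beta_i)$, $f(0)=0$ | not studied | iff $f$ is admissible |
| Any admissible penalty | not studied | on every compact range of positive levels |

Table 1: **From regularizer to architecture, without shared weights**

**Further related works:** Representation costs have been computed for diagonal and convolutional networks [7, 4] and for dense linear residual networks [3]. Hadamard parameterizations of particular sparse penalties are developed in [10, 11]. The authors of [11] leave open when a given penalty has a smooth variational form. Universal architectures for approximating convex regularizers are studied in [17].

The closest general result is the half-quadratic, or "$\eta$-trick", representation [6, 14, 1]; see [15, Theorem 1]. It writes a function that is concave in the squares as $\inf_\eta\sum_i\beta_i^2/\eta_i+\Psi(\eta)$. There $\Psi$ is a new penalty, in general as complicated as the original one. We show that in the semialgebraic case $\Psi$ can be traded for weight decay, within the limits on levels stated above.

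Our geometric step is related to the study of polynomial images of balls [5], with the added requirement that all coefficients be nonnegative. It uses resolution of singularities [9, 12], Bernstein's positivity theorem, and polynomial Lagrange multipliers as in [13].

## 2 Setup

We use the residual networks of [4, Section 3.2], with arbitrary compatible widths.

**Definition 2.1.** Let $W_1,\dots,W_d$ be matrices with fixed sparsity patterns, in which every free entry is a separate parameter. Let $I_1,\dots,I_k$ be distinct nonempty subsets of $[d]$, called *components*, and put

$$F_{\mathcal N}(w)=\sum_{j=1}^k\ \prod_{l\in I_j}W_l .$$

Each product applies its layers in increasing order and must be a $1\times n$ row. The *depth* of a component is $|I_j|$. We call $\mathcal N$ a *ResNet* if $F_{\mathcal N}$ is onto and the *stem condition* holds: a layer that comes first in one component comes first in every component containing it. Such layers are *stem layers*. We write $R_{\mathcal N}$ for the cost.

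Expanding $W_d(I+W_{d-1})\cdots(I+W_2)W_1$ gives an example. A general family of components may send several streams through the same layer. There are no fixed multipliers or signs.

Throughout, *semialgebraic* means semialgebraic over $\mathbb Q$, so real algebraic constants are allowed. We use the Tarski–Seidenberg theorem and Puiseux expansions freely [2].

**Definition 2.2.** A function $h$ is *subquadratic* if $h(\beta)=\phi(\beta_1^2,\dots,\beta_n^2)$, where $\phi:\mathbb R_+^n\to\mathbb R_+$ is continuous and concave, $\phi(0)=0$, and $\phi(u)\to\infty$ as $u\to\infty$. If $\phi$ is also semialgebraic, we call $h$ *admissible* and $\phi$ a *profile*.

A concave function that is unbounded above on a half-line is strictly increasing. Hence a profile is strictly increasing in each coordinate, and its supergradients have positive entries.

**Notation:** We write $\beta^2$ for the coordinatewise square and $\odot$ for the coordinatewise product. For $x\ge0$, let $|x|=\sum_jx_j$, and let $\Delta$ denote the simplex $|x|=1$. The inequality $u>0$ is coordinatewise. We set $0/0=0$, and $t/0=\infty$ for $t>0$.

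## 3 Representation cost analysis

**Theorem 1.** *For every ResNet there are nonzero polynomials $\eta_i$ in the weights $v$ outside the stem such that*

$$R_{\mathcal N}(\beta)=\min_v\ \|v\|_2^2+\sum_{i=1}^n\frac{\beta_i^2}{\eta_i(v)}.\tag{1}$$

*The function $R_{\mathcal N}$ is admissible.*

For example, $\beta=w+vw'$ has $\eta=1+v^2$. Its cost is the Huber function, which equals $\beta^2$ for $|\beta|\le1$ and $2|\beta|-1$ otherwise.

## 4 Parameterization design

### 4.1 Architecture design

#### 4.1.1 Homogeneous regularizers

**Theorem 2.** *Let $h$ be positively homogeneous of degree one and positive away from the origin. Some ResNet induces $h$ if and only if $(h/h(e_1))^2$ is admissible. In that case, for every sufficiently large $d$, there is a ResNet whose components all have depth $d$ and whose cost is a constant multiple of $h^{2/d}$.*

**Corollary 3.** *For $n\ge2$, some ResNet induces $l_p$ if and only if $p\le2$ is rational. ResNets also induce $\|\beta\|_1+\alpha\|\beta\|_2$ for algebraic $\alpha\ge0$. They induce $(\sum_j\|\beta_{G_j}\|_q^p)^{1/p}$ for rational $p,q\in(0,2]$ and any groups $G_j$ covering $[n]$.*

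So the assumption of distinct depths in [4, Theorem 12] is essential.

#### 4.1.2 Non-homogeneous regularizers

The sublevel sets of a non-homogeneous penalty change shape with the level, and a single network has to follow all these changes. This is our main result.

**Theorem 4.** *Let $h$ be admissible and let $0<a<b<\infty$. There are a ResNet and a continuous strictly increasing $\psi$ such that*

$$\{\beta:R_{\mathcal N}(\beta)\le\psi(t)\}=\{\beta:h(\beta)\le t\}\qquad\text{for all }t\in[a,b].$$

By Theorems 1 and 4, ResNets and admissible penalties produce exactly the same families of sublevel sets over compact ranges of positive levels.

To reach all levels we need a condition at the two ends. A profile is *group-separable* if it has the form $\sum_j\varphi_j(\phi_j(u_{G_j}))$. Here the $G_j$ partition $[n]$, the $\varphi_j$ are univariate profiles, and the $\phi_j$ are profiles that are homogeneous of degree one. This includes all homogeneous and all separable profiles. A function is *group-separable near $0$* if all its sufficiently small sublevel sets are sublevel sets of one group-separable profile. The definition near $\infty$ is analogous.

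**Theorem 5.** *If a profile $\phi$ is group-separable near $0$ and near $\infty$, then some ResNet induces $\phi(\beta^2)$.*

**Corollary 6.** *Let $n\ge2$, and let $f:\mathbb R\to\mathbb R$ be semialgebraic with $f(0)=0$. Some ResNet induces $\sum_if(\beta_i)$ if and only if $f$ is admissible.*

This covers the elastic net $|t|+\alpha t^2$ of [18], the Huber and pseudo-Huber penalties, and SCAD or MCP plus a ridge term, all with algebraic constants.

Theorem 4 of [4] shows that certain residual costs pass from one homogeneous regularizer at small scales to another at large scales. Any finite itinerary of admissible homogeneous regularizers can be prescribed.

**Corollary 7.** *Let $h_1,\dots,h_k$ be admissible and homogeneous of degree two, and let $L>1$. There are a ResNet and intervals $J_1<\dots<J_k$, with $J_1$ reaching $0$ and $J_k$ reaching $\infty$, such that $\{R_{\mathcal N}\le s\}$ is a dilate of $\{h_j\le1\}$ for all $s\in J_j$. On each $J_j$ the dilation factor varies by a factor of at least $L$.*

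The proofs have three steps.

1. We touch an increasing function of $\phi$ from above, at each positive point, by the cost of a *block*. A block is a model with one gate variable and nonnegative real coefficients. The degree of the blocks is bounded independently of the point (Appendix D).
2. The coefficients of all blocks whose cost lies above this function form a compact semialgebraic down-set. We parameterize it by forms with nonnegative rational coefficients, so that training also selects the block (Appendices B and C).
3. Maclaurin's inequality removes the coefficients and all repeated weights (Appendix A).

### 4.2 Limitations of residual networks

Some condition at the ends is necessary in Theorem 5.

**Proposition 8.** *The admissible penalty $|\beta_1\beta_2|^{1/2}+\beta_1^2+\beta_2^2$ is not induced by any polynomial map $F:\mathbb R^p\to\mathbb R^2$.*

The stem condition is needed in Theorem 1. The map $W_2+W_2W_1$, with $W_2$ a row and $W_1$ a $2\times2$ matrix with one off-diagonal entry, has cost $\beta_2^2+\beta_1^2/(1+\beta_2^2)$. This is not monotone in $|\beta_2|$.

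Our exact constructions send several streams through one layer. Consider instead directed acyclic networks in which each edge has either its own parameter or the fixed weight one, and all edges leaving the inputs are trainable. Theorem 1 holds for them with the same proof. Here we obtain only an approximate converse.

**Proposition 9.** *Let $h$ be subquadratic and homogeneous of degree two, and let $\epsilon>0$. Some network of this kind has a cost $R$ with $h\le CR^d\le(1+\epsilon)h$, for constants $C$ and $d$.*

## 5 Conclusion

Under the stem condition, residual connections and weight decay express the semialgebraic half-quadratic penalties and nothing else. The converse is exact on compact ranges of positive levels, and at all levels for homogeneous and separable penalties.

Several questions remain. We do not bound depth or size, and we do not study whether gradient descent finds the global minimum. We have not found an explicit necessary and sufficient condition at the two ends. It is also open whether the networks of Proposition 9 admit an exact converse.

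## References

[1] F. Bach, R. Jenatton, J. Mairal, G. Obozinski. Optimization with sparsity-inducing penalties. *Found. Trends Mach. Learn.*, 2012.

[2] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[3] E. Boix-Adsera. On the inductive bias of infinite-depth ResNets and the bottleneck rank. arXiv:2501.19149.

[4] Z. Dai, M. Karzand, N. Srebro. Representation costs of linear neural networks: analysis and design. *NeurIPS*, 2021.

[5] J. F. Fernando, C. Ueno. On polynomial images of a closed ball. arXiv:2401.12579.

[6] D. Geman, G. Reynolds. Constrained restoration and the recovery of discontinuities. *IEEE TPAMI*, 1992.

[7] S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Implicit bias of gradient descent on linear convolutional networks. *NeurIPS*, 2018.

[8] G. H. Hardy, J. E. Littlewood, G. Pólya. *Inequalities*. Cambridge, 1952.

[9] H. Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero. *Ann. of Math.*, 1964.

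[10] P. Hoff. Lasso, fractional norm and structured sparse estimation using a Hadamard product parametrization. *Comput. Statist. Data Anal.*, 2017.

[11] C. Kolb, C. L. Müller, B. Bischl, D. Rügamer. Smoothing the edges: smooth optimization for sparse regularization using Hadamard overparametrization. arXiv:2307.03571.

[12] J. Kollár. *Lectures on Resolution of Singularities*. Princeton, 2007.

[13] J. Nie. Tight relaxations for polynomial optimization and Lagrange multiplier expressions. *Math. Program.*, 2019.

[14] J. Palmer, D. Wipf, K. Kreutz-Delgado, B. Rao. Variational EM algorithms for non-Gaussian latent variable models. *NIPS*, 2005.

[15] C. Poon, G. Peyré. Smooth bilevel programming for sparse regularization. *NeurIPS*, 2021.

[16] The Stacks Project, Tag 00U9.

[17] M. Unser, S. Ducotterd. Universal architectures for the learning of polyhedral norms and convex regularizers. arXiv:2503.19190.

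[18] H. Zou, T. Hastie. Regularization and variable selection via the elastic net. *JRSS B*, 2005.

## A Supplementary materials in Section 3: the cost formula

*Proof of Theorem 1.* Let $E_i$ be the set of free entries in column $i$ of the stem layers. By the stem condition, $\beta_i=\sum_{e\in E_i}w_eg_e(v)$ for polynomials $g_e$ with integer coefficients. Minimizing over the $w_e$ gives (1), with $\eta_i=\sum_{e\in E_i}g_e^2$. Each $\eta_i$ is nonzero because $F_{\mathcal N}$ is onto.

The $v$ with all $\eta_i(v)>0$ are dense, and restricting to them does not change the infimum. So the cost is an infimum of affine functions of $\beta^2$, and is concave and upper semicontinuous in $\beta^2$. Its sublevel sets are images of closed balls, so it is lower semicontinuous and coercive. It vanishes at $0$, and it is semialgebraic by Tarski–Seidenberg. ∎

**Lemma 10.** *Let $\eta_1,\dots,\eta_n$ be nonzero polynomials in $x\in\mathbb R^r$ with nonnegative rational coefficients. Some ResNet has cost proportional to*

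$$\min_{x\ge0}\ |x|+\sum_i\beta_i^2/\eta_i(x).\tag{2}$$

*If all $\eta_i$ are forms of degree $M$, then all its components have depth $M+1$.*

*Proof.* Write $\eta_i=\sum_\alpha c_{i\alpha}x^\alpha$, and let $L\ge1$ bound all exponents. For each $j\in[r]$, take $L$ scalar layers $v_j=(v_{j1},\dots,v_{jL})$, and put $X_j=\|v_j\|_2^2$. Let $G_\alpha=\prod_je_{\alpha_j}(v_j)$, where $e_k$ is the $k$th elementary symmetric polynomial. The inequalities of Maclaurin and Cauchy–Schwarz [8] give

$$G_\alpha^2\le b_\alpha X^\alpha,\qquad b_\alpha=\prod_j\binom L{\alpha_j}^2L^{-\alpha_j}.$$

Equality holds for all $\alpha$ when each $v_j$ has equal entries.

Choose a positive integer $C$ such that all $m_{i\alpha}=c_{i\alpha}C^{|\alpha|+1}/b_\alpha$ are integers. Before the scalar layers, place $m_{i\alpha}$ stem layers for each $(i,\alpha)$. Each is a row whose only free entry is in column $i$. A component consists of one such stem layer together with any choice of $\alpha_j$ layers from $v_j$, for each $j$.

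The polynomials in (1) are then $\sum_\alpha m_{i\alpha}G_\alpha^2\le C\eta_i(CX)$. Equality is attainable at every $X\ge0$. So the cost is (2) divided by $C$. ∎

## B Supplementary materials: parameterizing down-sets

A set $\Gamma\subseteq\mathbb R_+^m$ is a *down-set* if $0\le c'\le c\in\Gamma$ implies $c'\in\Gamma$.

**Lemma 11.** *Let $\Gamma$ be a compact semialgebraic down-set. For every sufficiently large $M$ there are finitely many maps $P^\iota$, whose coordinates are forms of degree $M$ with nonnegative rational coefficients, such that $\Gamma=\bigcup_\iota P^\iota(\Delta)$.*

We use three standard facts.

- **Resolution** [9; 12, Chapter 3]. For nonzero $q\in\mathbb Q[c_1,\dots,c_m]$, there are a smooth $\mathbb Q$-variety $X$ and a proper morphism $\pi:X\to\mathbb A^m$ that is an isomorphism over $\{q\ne0\}$. Moreover, $X$ is covered by affine open sets $U$ with étale coordinates $t_1,\dots,t_m$, in which each factor of $q$ pulls back to a unit times a monomial.
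- **Étale presentation** [16]. Such a $U$ is the zero set of rational polynomials $Q_1,\dots,Q_s$ in $(t,y_1,\dots,y_s)$, with $\det\partial_yQ$ a unit on $U$.
- **Bernstein's theorem.** A polynomial that is strictly positive on a box has positive coefficients in the tensor Bernstein basis of every sufficiently large degree.

*Proof.* Multiplying a form by $|x|$ raises its degree and does not change it on $\Delta$. So we may allow different degrees for different maps. We may treat each coordinate face separately. Since the images are compact, it then suffices to cover a dense subset of $\Gamma\cap\mathbb R_{>0}^m$ by images contained in $\Gamma$.

Describe $\Gamma$ by sign conditions on nonzero rational polynomials $q_l$, including the coordinates $c_j$. Put $q=\prod_lq_l$. Every positive point of $\Gamma$ is a corner of a full-dimensional box in $\Gamma$. Hence $\Gamma\setminus\{q=0\}$ is dense in $\Gamma\cap\mathbb R_{>0}^m$.

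**Step 1: polynomial minorants.** Resolve $q$. On a chart $U$ we have $c_j=t^{\alpha_j}E_j(t,y)$, where $E_j$ is a rational polynomial that does not vanish on $U$. Since $\partial_yQ$ is invertible on $U$, there is a row $\Lambda_j$ of rational polynomials with $\Lambda_j\partial_yQ=\partial_yE_j$ on $U$. After replacing $E_j$ by $E_j-\Lambda_jQ$, we may assume that $\partial_yE_j=0$ on $U$.

Near any real point of $U$, the real zero set of $Q$ is a graph $y=y(t)$, and

$$E_j(t,y)-E_j(t,y(t))=O(\|y-y(t)\|_2^2)=O(\|Q(t,y)\|_2^2).$$

Put $\tilde E_j=\pm E_j-K\|Q\|_2^2$, using the sign of $E_j$ at the point and a large integer $K$. There is a rational box $T\times Y$ around the point, with $y(T)\subseteq Y$, on which

$$0<\tilde E_j(t,y)\le|E_j(t,y(t))|,\qquad\text{with equality when }y=y(t).\tag{3}$$

**Step 2: a finite cover.** The real preimage of $\Gamma$ under $\pi$ is compact, so finitely many of these boxes cover it. Cut each $T$ along the coordinate hyperplanes into closed boxes.

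On the interior of each piece, every $q_l$ has a constant nonzero sign along the graph. So the interior is mapped by $t\mapsto c(t)=\pi(t,y(t))$ either into $\Gamma$ or into its complement. Keep the pieces $T'$ of the first kind. Their images lie in $\Gamma$ and cover $\Gamma\setminus\{q=0\}$.

After reflecting coordinates, $T'\subseteq\mathbb R_+^m$ and $c_j(t)=t^{\alpha_j}|E_j(t,y(t))|$. Let $H_j=t^{\alpha_j}\tilde E_j$. Since $\Gamma$ is a down-set, (3) gives

$$c(T')\subseteq H(T'\times Y)\subseteq\Gamma .$$

**Step 3: nonnegative coefficients.** Write the $r$ coordinates of $T'\times Y$ as $a_lx_l+b_lx_l'$. Here $a_l,b_l$ are the endpoints, $x_l,x_l'\ge0$, and $x_l+x_l'=1$. Each $t_l$ has nonnegative coefficients in these variables. By Bernstein's theorem, $H$ agrees on the box with a map $\tilde H$ that has nonnegative rational coefficients and is homogeneous of one degree $L\ge1$ in each pair $(x_l,x_l')$.

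Put $P(x,x')=\tilde H(rx,rx')$. On $\Delta$, the value of $P$ is a value of $H$ times $\prod_l(r(x_l+x_l'))^L$. By AM–GM this factor is at most one, and it equals one when every pair sums to $1/r$. Hence $H(T'\times Y)\subseteq P(\Delta)\subseteq\Gamma$. ∎

## C Supplementary materials: from blocks to networks

### C.1 Level functions

A *level function* is a continuous, semialgebraic, coordinatewise nondecreasing $\phi:\mathbb R_+^n\to\mathbb R_+$ with $\phi(0)=0$ that is strictly increasing and unbounded on every ray from $0$. Every profile is a level function.

For algebraic $t>0$, define the homogeneous function $g_t$ by $\phi(u/g_t(u))=t$ and $g_t(0)=0$. If $\phi$ is a profile, then $\{g_t\ge1\}=\{\phi\ge t\}$ is convex, so $g_t$ is a profile too.

Two level functions with the same sublevel sets near an end differ there by an increasing semialgebraic change of levels. This can be read off along a coordinate axis.

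**Lemma 12.** *If a level function $\rho$ is group-separable near both ends, then $\rho(\beta^2)^{1/d}$ is subadditive in $\beta$ for all sufficiently large $d$.*

*Proof.* Put $h(\beta)=\rho(\beta^2)$, and for $0<x\le1$ let

$$\omega(x)=\sup\{h(\beta+\beta')/h(\beta)-1:\ \beta\ne0,\ h(\beta')\le xh(\beta)\}.$$

Call $h$ *stable* if $\omega(1)<\infty$ and $\omega(0+)=0$. If some root of $h$ is subadditive, then $h$ is stable. Conversely, if $h$ is stable, then $\omega(x)\le Cx^\epsilon$ for some $C,\epsilon>0$, because $\omega$ is semialgebraic. For $d\ge\max(1,C,1/\epsilon)$ we get $(1+Cx^\epsilon)^{1/d}\le1+x^{1/d}$, which is subadditivity. So it suffices to prove stability.

A homogeneous $h$ is stable: normalize $\|\beta\|_2=1$ and use uniform continuity.

Next let $\rho=\sum_j\varphi_j(\phi_j)$ be group-separable, and take $d$ such that every $\phi_j(\beta_{G_j}^2)^{1/d}$ is subadditive. The function $y\mapsto\varphi_j(y^d)^{1/d}$ is increasing, and its ratio to $y$ is nonincreasing, so it is subadditive. Minkowski's inequality in $l_d$ now shows that $h^{1/d}$ is subadditive.

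In general, test the two conditions on sequences $(\beta_k,\beta_k')$. We may assume that $\beta_k$ tends to a nonzero vector, to $0$, or to $\infty$. The first case follows from continuity and coercivity. At either end, a Puiseux expansion gives $\rho\sim C\phi_0^\kappa$ with $\kappa>0$ and $\phi_0$ group-separable. So both conditions pass from $\phi_0$ to $\rho$. At infinity, bounded arguments contribute only $o(h(\beta_k))$. ∎

### C.2 Blocks

A *block of order $D$* is a vector $\gamma$ of $n$ nonzero polynomials in one variable, of degree less than $D$, with nonnegative real coefficients. Its cost is

$$R_\gamma(u)=\min_{\sigma\ge0}\ \sigma+\sum_i\frac{u_i}{\gamma_i(\sigma)}=\min\{\sigma+|z|:\ \sigma,z\ge0,\ z\odot\gamma(\sigma)=u\}.$$

Rescaling $(\sigma,z)$ gives

$$\lambda^{1/D}R_\gamma(u)\le R_\gamma(\lambda u)\le\lambda R_\gamma(u)\qquad(\lambda\ge1).\tag{4}$$

Replacing $\gamma(\sigma)$ by $C\gamma(C\sigma)$ divides the cost by $C$. For $M\ge1$, the substitution $\sigma=s^Mx_0$ gives

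$$\inf_{s>0,\,x_0\ge0}\ s+x_0+\sum_i\frac{u_i}{s^M\gamma_i(s^Mx_0)}=\inf_{s>0}\ s+\frac{R_\gamma(u)}{s^M}=c_MR_\gamma(u)^{1/(M+1)},\tag{5}$$

where $c_M>0$ depends only on $M$.

**Definition C.1.** Let $\phi$ be a level function. An interval $J\subseteq(0,\infty)$ is *covered* if there are an integer $D$ and a continuous, strictly increasing, semialgebraic $\psi:J\to(0,\infty)$ with the following property. For every $u_0>0$ with $\phi(u_0)\in J$, some block $\gamma$ of order $D$ satisfies

$$R_\gamma(u)\ge\psi(\phi(u))\quad\text{for all }u>0\text{ with }\phi(u)\in J,\qquad\text{with equality at }u_0 .$$

This property depends only on the sublevel sets at levels in $J$. Put $\rho=\psi\circ\phi$. Applying (4) to blocks that touch at $u$ and at $\lambda u$ gives

$$\lambda^{1/D}\rho(u)\le\rho(\lambda u)\le\lambda\rho(u)\tag{6}$$

whenever $u>0$, $\lambda\ge1$, and both levels lie in $J$. In particular, if $J=(0,\infty)$ then $\rho$ extends to a level function.

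If $\phi$ is a profile that is homogeneous of degree one, then $(0,\infty)$ is covered with $D=1$ and $\psi(t)=t$. Indeed, for a supergradient $\theta$ at $u_0$, the constant block $\gamma_i=1/\theta_i$ has cost $\theta\cdot u$.

**Lemma 13.** *Let $\phi$ be a level function that is group-separable near both ends, and suppose that $(0,\infty)$ is covered via $\psi$. For every sufficiently large $d$, some ResNet has cost proportional to $\psi(\phi(\beta^2))^{1/d}$. If $D=1$, all its components have depth $d$.*

*Proof.* Put $\rho=\psi\circ\phi$. For $c\in\mathbb R_+^{n\times D}$, let $\gamma_i^c(\sigma)=\sum_{k=1}^Dc_{ik}^{\,k}\sigma^{k-1}$, and define

$$\Gamma=\{c:\ \rho(z\odot\gamma^c(\sigma))\le\sigma+|z|\ \text{ for all }\sigma,z\ge0\}.$$

This is a closed semialgebraic down-set. Taking $\sigma=1$ and $z=(1,\dots,1)$ shows that it is bounded. By continuity of $\rho$, it contains the coefficients of all the blocks in Definition C.1.

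Take $d=M+1$ large enough for Lemmas 11 and 12, and let $P^\iota$ parameterize $\Gamma$. Define

$$\eta_i^\iota(x,x_0)=\sum_{k=1}^DP^\iota_{ik}(x)^k\,x_0^{k-1}.$$

If $x=s\hat x$ with $\hat x\in\Delta$, then $\eta^\iota(x,x_0)=s^M\gamma^c(s^Mx_0)$ for $c=P^\iota(\hat x)$. Let $R_\iota(\beta)$ be the value of (2) for $\eta^\iota$, which may be infinite. By (5),

$$R_\iota(\beta)\ge c_M\,\rho(\beta^2)^{1/d}.$$

If $\beta^2>0$, equality holds for some $\iota$, because some block in $\Gamma$ touches $\rho$ at $\beta^2$.

Now put $\eta=\sum_\iota\eta^\iota$, with separate variables for each $\iota$. By Cauchy–Schwarz,

$$\frac{\beta_i^2}{\sum_\iota\eta_i^\iota}=\min\Big\{\sum_\iota\frac{(\beta_i^\iota)^2}{\eta_i^\iota}:\ \sum_\iota\beta_i^\iota=\beta_i\Big\}.$$

So the value of (2) for $\eta$ is $\min\{\sum_\iota R_\iota(\beta^\iota):\sum_\iota\beta^\iota=\beta\}$. By Lemma 12, this is at least $c_M\rho(\beta^2)^{1/d}$. Using a single $\iota$ gives equality when $\beta^2>0$.

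Lemma 10 provides the ResNet, and the continuity in Theorem 1 extends the equality to all $\beta$. If $D=1$, then every $\eta_i$ is a form of degree $M$. ∎

## D Supplementary materials: covering the levels

### D.1 Gluing intervals

**Lemma 14.** *If covered intervals $J_1$ and $J_2$ satisfy $\max J_1=\min J_2=b$ with $b$ algebraic, then $J_1\cup J_2$ is covered.*

*Proof.* Take a common order $D\ge2$, and rescale so that $\psi_1(b)=\psi_2(b)=1$. Define $\psi=\psi_1$ on $J_1$ and $\psi=\psi_2^{1/D}$ on $J_2$.

We keep the blocks of $J_1$. Let $\gamma$ be a block of $J_2$ that touches at $u_0$. In (5), take $M=D-1$ and restrict $(s,x_0)$ to the ray through the minimizer for $u_0$, parameterized by $s+x_0$. After rescaling, this gives a block $\gamma'$ of order $D^2$ with $R_{\gamma'}\ge R_\gamma^{1/D}$ and equality at $u_0$. We replace $\gamma$ by $\gamma'$.

It remains to check each block on the other interval. Write $u=\lambda\hat u$ with $\phi(\hat u)=b$.

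- If $\phi(u)\in J_2$, then $\lambda\ge1$. By (4) and (6), a block of $J_1$ has cost at least $\lambda^{1/D}\ge\psi_2(\phi(u))^{1/D}$ at $u$.
- If $\phi(u)\in J_1$, then $\lambda\le1$. By (4), a block $\gamma$ of $J_2$ has $R_\gamma(u)\ge\lambda$. So $R_{\gamma'}(u)\ge\lambda^{1/D}\ge\psi_1(\phi(u))$, by (6). ∎

### D.2 Compact ranges

**Lemma 15.** *For a profile $\phi$ and rationals $0<a<b$, the interval $[a,b]$ is covered.*

*Proof.* By compactness, there is a rational $\delta>0$ with $\phi(2u)-\phi(u)\ge\delta$ whenever $\phi(u)\in[a,b]$. By Lemma 14, it suffices to cover a rational subinterval $J=[t_1,t_2]$ of length at most $\delta/4$. Put

$$\psi(t)=b+(t-t_1)-(t-t_1)^2/\delta,$$

and fix an integer $D\ge4b/\delta$.

Let $u_0>0$ with $t_0=\phi(u_0)\in J$. Let $\theta$ be a supergradient at $u_0$, and put $y_0=\theta\cdot u_0$. The supergradient inequality at $2u_0$ and at $0$ gives $\delta\le y_0\le b$. On $J$ we have $b\le\psi\le2b$ and $\frac12\le\psi'\le1$. Hence

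$$m=\psi'(t_0)y_0\in[\delta/2,b],\qquad B=Dm-\psi(t_0)\ge0.$$

Consider the block

$$\gamma_i(\sigma)=\frac{y_0}{m\theta_i}\Big(\frac{B+\sigma}{(D-1)m}\Big)^{D-1}.$$

With $y=\theta\cdot u$, AM–GM gives

$$R_\gamma(u)\ge Dm\,(y/y_0)^{1/D}-B\ge\psi(t_0)+m\log(y/y_0).$$

At $u=u_0$, both inequalities are equalities, with $\sigma=\psi(t_0)-m\ge0$.

If $t=\phi(u)\in J$, concavity gives $y/y_0\ge1+x$, where $x=(t-t_0)/y_0$ and $|x|\le\frac14$. Since $\log(1+x)\ge x-x^2$,

$$R_\gamma(u)\ge\psi(t_0)+\psi'(t_0)(t-t_0)-(t-t_0)^2/\delta=\psi(t).\qquad∎$$

### D.3 The two ends

**Lemma 16.** *For a group-separable profile, $(0,a]$ and $[b,\infty)$ are covered for all sufficiently small $a$ and sufficiently large $b$.*

*Proof.* Let $\gamma$ be a block for $\sum_j\varphi_j(y_j)$ that touches at $y_j=\phi_j(u_{0,G_j})$. Let $\theta_{G_j}$ be a supergradient of $\phi_j$ at $u_{0,G_j}$. The block with entries $\gamma_j/\theta_i$ for $i\in G_j$ has cost

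$$R_\gamma\big((\theta_{G_j}\cdot u_{G_j})_j\big)\ge R_\gamma\big((\phi_j(u_{G_j}))_j\big),$$

with equality at $u_0$. So we may assume that $\phi(u)=\sum_i\varphi_i(u_i)$.

We treat both ends together. The upper sign refers to $0$ and the lower sign to $\infty$. The variable $\lambda$ ranges over a neighborhood of the end, and $\lambda_0=\phi(u_0)$ lies in a smaller neighborhood. All implied constants are independent of $u_0$.

Call a continuous function $e(\lambda)$ *small* if, for a fixed $\epsilon>0$:

- $e=O(\lambda^{\pm\epsilon})$ throughout the neighborhood;
- on $[\lambda_0/2,2\lambda_0]$, the function $e$ is $C^2$, and $\lambda e'$ and $\lambda^2e''$ are $O(\lambda^{\pm\epsilon})$.

**Step 1: moving tangent lines.** Fix $i$, and write $\varphi=\varphi_i$ and $\bar x=u_{0,i}$. We construct affine majorants

$$\varphi(x)\le\lambda\big(\pi_i+e_i(\lambda)\big)+\theta_i(\lambda)x,\qquad\theta_i(\lambda)=k_i\lambda^{-\mu_i}\big(1+\tilde e_i(\lambda)\big),\tag{7}$$

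with equality at $x=\bar x$ and $\lambda=\lambda_0$. Here $e_i$ and $\tilde e_i$ are small, $0\le\pi_i=O(1)$, $k_i>0$, and $\mu_i\ge0$ lies in a fixed finite set of rationals.

Near the end, $\varphi$ has a convergent Puiseux expansion with leading term $Kx^{1/\kappa}$, where $\kappa\ge1$ is rational. Since $\varphi(\bar x)\le\lambda_0$, we have $\bar x=O(\lambda_0^\kappa)$.

At $0$, take the tangent line at $x(\lambda)=\bar x(\lambda/\lambda_0)^\kappa=O(\lambda^\kappa)$. The expansion gives (7), with $\mu_i=\kappa-1$ and $\pi_i=(1-1/\kappa)K\bar x^{1/\kappa}/\lambda_0$.

At $\infty$, fix a large threshold $x_1$. There are three cases.

- *$\bar x\le x_1$.* Use one supporting line at $\bar x$ for all $\lambda$. Its intercept is bounded, so (7) holds with $\pi_i=\mu_i=0$.
- *$\bar x>x_1$ and $\kappa=1$.* Choose a constant $C$ with $\bar x\le C\lambda_0/2$, and take the tangent line at $\min(\bar x,C\lambda)$. Its intercept is $O(\lambda^{1-\epsilon})$ and its slope is $\varphi'(\bar x)(1+O(\lambda^{-\epsilon}))$. The line is constant on $[\lambda_0/2,2\lambda_0]$. Again $\pi_i=\mu_i=0$.
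- *$\bar x>x_1$ and $\kappa>1$.* The function $\chi(s)=\sup_x(\varphi(x)-s^{1-\kappa}x)$ is continuous, nonnegative, nondecreasing and semialgebraic, and $\chi(s)\sim K's$ at infinity. So $\chi(s)=K's+r(s)$ with $r=O((1+s)^{1-\epsilon})$, and $sr'$ and $s^2r''$ are $O(s^{1-\epsilon})$ for $s\ge s_1$. Define $s_0$ by $s_0^{1-\kappa}=\varphi'(\bar x)$. Then $s_0=O(\lambda_0)$, and $s_0\ge2s_1$ if $x_1$ is large. Use the line with slope $s^{1-\kappa}$ and intercept $\chi(s)$, where $s=s_0\lambda/\lambda_0$. This gives (7) with $\pi_i=K's_0/\lambda_0$ and $\mu_i=\kappa-1$.

Summing over $i$ gives

$$\phi(u)\le\lambda(\pi+e(\lambda))+\sum_i\theta_i(\lambda)u_i,$$

with $e$ small and equality at $(u_0,\lambda_0)$. That equality implies $0\le\pi\le2$ near the end.

**Step 2: changing the levels.** Fix an integer $N\ge\max(10,3/\epsilon)$ that makes all possible $N\mu_i$ integers. Put

$$S=\lambda^{1/N},\qquad\xi=S^{\pm1},\qquad\psi(\lambda)=S(1-\xi^2).$$

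Near the end, $\xi$ is close to $0$, and $\psi$ is positive, increasing and concave. Bounding $\psi$ by its tangent line at $\lambda$ gives, for $\phi(u)$ near the end,

$$\psi(\phi(u))\le\sigma(\lambda)+\sum_i\frac{u_i}{\tilde\gamma_i(\lambda)},\qquad\sigma=\psi-\lambda\psi'\,(1-\pi-e),\qquad\tilde\gamma_i=\frac1{\psi'\theta_i}.\tag{8}$$

Equality holds at $(u_0,\lambda_0)$.

Write $O_2(\xi^3)$ for a term that is $O(\xi^3)$ throughout the neighborhood, and whose first two derivatives in $\log\lambda$ are $O(\xi^3)$ on $[\lambda_0/2,2\lambda_0]$. Small functions are of this form. Put $\nu=(1-\pi)/N$, so that $|\nu|\le\frac1{10}$, and put $m_i=N-1+N\mu_i\ge9$. Since $\lambda\psi'=\frac SN(1-(1\pm2)\xi^2)$,

$$\sigma=(1-\nu)S\,\big(1-c\,\xi^2+O_2(\xi^3)\big),\qquad c=\frac{1-(1\pm2)\nu}{1-\nu}\in[\tfrac12,2],$$

$$\tilde\gamma_i=A_i\,\sigma^{m_i}\big(1+(m_ic+1\pm2)\,\xi^2+O_2(\xi^3)\big),\qquad A_i>0 .$$

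The coefficient $m_ic+1\pm2$ is bounded and is at least $3$. This is the convexity we need.

**Step 3: the block.** We express $\lambda$ in terms of $\sigma$. Near $\sigma_0=\sigma(\lambda_0)$, use the inverse of $\sigma$ on $[\lambda_0/2,2\lambda_0]$. For every other $\sigma$ near the end, choose any preimage, which exists by continuity. Put $\zeta=\sigma^{\pm1}$ and $\zeta_0=\sigma_0^{\pm1}$. Then

$$\tilde\gamma_i=A_i\sigma^{m_i}P_i(\zeta),\qquad P_i(\zeta)=1+C_i\zeta^2+r_i(\zeta),$$

where $C_i$ lies between two positive constants and $r_i=O(\zeta^3)$. For a fixed $c_1>0$, we also have $r_i'=O(\zeta_0^2)$ and $r_i''=O(\zeta_0)$ on $|\zeta-\zeta_0|\le c_1\zeta_0$.

Use the derivative bounds on this interval and the bound on $r_i$ outside it. They give

$$P_i(\zeta)-P_i(\zeta_0)-P_i'(\zeta_0)(\zeta-\zeta_0)=\big(C_i+O(\max(\zeta,\zeta_0))\big)(\zeta-\zeta_0)^2\ge0$$

for $\zeta,\zeta_0\le\zeta_*$, where $\zeta_*$ is a small constant. The tangent line $\alpha_i+\alpha_i'\zeta$ has $\alpha_i=1+O(\zeta_0^2)>0$ and $\alpha_i'=2C_i\zeta_0+O(\zeta_0^2)>0$. Therefore

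$$\gamma_i(\sigma)=A_i\sigma^{m_i}(\alpha_i+\alpha_i'\sigma^{\pm1})$$

is a block of bounded order. Put $Y(\sigma)=\sum_iu_i/\gamma_i(\sigma)$. By (8),

$$\psi(\phi(u))\le\sigma+Y(\sigma)\tag{9}$$

whenever $\zeta\le\zeta_*$, with equality at $(u_0,\sigma_0)$.

It remains to prove (9) for the other values of $\sigma$. Let $\sigma_*=\zeta_*^{\pm1}$. At $0$, restrict to levels with $\psi\le\sigma_*$; then (9) is trivial for $\sigma\ge\sigma_*$. At $\infty$, restrict to levels with $\psi\ge4\sigma_*$. All exponents in $\gamma_i$ are at least one, so for $\sigma\le\sigma_*$,

$$Y(\sigma)\ge2Y(2\sigma_*)\ge2\big(\psi(\phi(u))-2\sigma_*\big)\ge\psi(\phi(u)).\qquad∎$$

## E Supplementary materials in Section 4: proofs of the main results

*Proof of Theorem 2.* Suppose that a ResNet with profile $\phi$ induces $h$, and let $t=\phi(e_1)$, which is algebraic. The functions $(h/h(e_1))^2$ and $g_t(\beta^2)$ are homogeneous of degree two and have the same unit sublevel set. So they are equal, and the first is admissible. The converse is Lemma 13 with $D=1$ and $\psi(t)=t$. ∎

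*Proof of Corollary 3.* On the orthant, $\|\cdot\|_r$ is concave and increasing for $0<r\le1$. In dimension at least two, it is not concave for $r>1$, and for finite $r$ it is semialgebraic exactly when $r$ is rational. As functions of $u=\beta^2$, the squares of the three penalties are

$$\|u\|_{p/2},\qquad\big\|(u_1,\dots,u_n,\alpha^2|u|)\big\|_{1/2},\qquad\big\|(\|u_{G_j}\|_{q/2})_j\big\|_{p/2}.$$

Now apply Theorem 2. ∎

*Proof of Theorem 4.* Enlarge $[a,b]$ so that its endpoints are rational, and let $\phi$ be the profile of $h$. Define

$$\tilde\phi=ag_a\ \text{ on }\{\phi\le a\},\qquad\tilde\phi=\phi\ \text{ on }\{a\le\phi\le b\},\qquad\tilde\phi=bg_b\ \text{ on }\{\phi\ge b\}.$$

This is a level function with the same sublevel sets as $\phi$ at levels in $[a,b]$. Near each end it equals a homogeneous profile. So $(0,a]$ and $[b,\infty)$ are covered by constant blocks, and $[a,b]$ is covered by Lemma 15. By Lemma 14, $(0,\infty)$ is covered. Apply Lemma 13 to $\tilde\phi$. ∎

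*Proof of Theorem 5.* Lemma 16 covers $(0,a]$ and $[b,\infty)$ for some rationals $a<b$, and Lemma 15 covers $[a,b]$. Apply Lemmas 14 and 13. ∎

*Proof of Corollary 6.* Sufficiency is Theorem 5. For necessity, let $\phi$ be the profile of the network, and set all but two coordinates to zero. By Theorem 1, $f(t)=\varphi(t^2)$ with $\varphi$ strictly increasing.

The points $(x,x')$ and $(x',x)$ have equal cost, so by concavity their midpoint costs at least as much. Hence $\varphi$ is midpoint concave. Being monotone, it is concave.

Suppose that $\varphi(0+)>0$. Choose $x'>x>0$ with $\varphi(x')<\varphi(x)+\varphi(0+)$. Then $\phi(x,\epsilon)>\phi(x',0)$ for all $\epsilon>0$. Letting $\epsilon\to0$ contradicts strict monotonicity. So $\varphi$ is continuous.

Finally, if $\varphi$ were bounded, then $2\varphi(x)>\sup\varphi$ for some $x$. The sublevel set through $(x,x)$ would then contain a whole axis, contradicting coercivity. ∎

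*Proof of Corollary 7.* Let $\phi_j$ be the profile of $h_j$, and let $H_j=1+\frac12+\dots+\frac1j$. For a large integer $\Lambda$, put $\phi=\min_j\Lambda^{H_j}\phi_j^{1/j}$. This is a profile.

If $|u|=\Lambda^x$, then the logarithm to base $\Lambda$ of the $j$th term is $H_j+x/j+o(1)$ as $\Lambda\to\infty$, uniformly in $u$. The lines for $j$ and $j+1$ cross at $x=j$. So the $j$th term is the minimum for $j-\frac23\le x\le j-\frac13$. The first term is also the minimum for all smaller $x$, and the last term for all larger $x$.

On each level set of $\phi_j$, the value of $|u|$ varies by a bounded factor. So for large $\Lambda$, the sublevel sets of $\phi(\beta^2)$ have the required form. Theorem 5 applies to $\phi$. ∎

*Proof of Proposition 8.* Call the penalty $h$. Its profile $(u_1u_2)^{1/4}+u_1+u_2$ is concave. Suppose that $F$ induces $h$. Then $F(0)=0$, and $F$ maps the closed ball $B_r$ onto a set $\{h\le t_r\}$. Hence

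$$\max_{B_r}|F_1|=\max_{B_r}|F_2|=\sqrt{t_r},\qquad\max_{B_r}|F_1F_2|\le t_r^2.$$

By the equalities, $F_1$ and $F_2$ vanish at $0$ to the same order $d\ge1$, and $t_r\asymp r^{2d}$ as $r\to0$. Then $F_1F_2$ vanishes to order exactly $2d$. The inequality forces order at least $4d$, a contradiction. ∎

*Proof of Proposition 9.* Write $h=\phi(\beta^2)$. The function $\phi$ is an infimum of linear forms with positive coefficients. By compactness of $\Delta$, there are positive integers $m_{ji}$ and a constant $C'$ such that

$$\phi_\epsilon(u)=\min_j\sum_iu_i/m_{ji}^2\qquad\text{satisfies}\qquad\phi\le C'\phi_\epsilon\le(1+\epsilon)\phi .$$

Build one branch for each $j$. Input $i$ passes through a trainable edge, and then through $m_{ji}$ parallel fixed paths into a common node. A chain of $d-1$ trainable edges leads from that node to the output. By AM–GM, the branch has cost $d(\sum_i\beta_i^2/m_{ji}^2)^{1/d}$.

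For large $d$, Lemma 12 shows that splitting $\beta$ among several branches does not lower the cost. So $R=d\,\phi_\epsilon(\beta^2)^{1/d}$. ∎
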